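\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Desc}{\operatorname{Desc}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Rates per mapping for common fixed points of many nonexpansive mappings in $UCW$-hyperbolic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many evaluations are needed to find a point moved by at most $\eps$ by each of $m$ nonexpansive mappings, given that they have a common fixed point within distance $1$ of the starting point. In every $UCW$-hyperbolic space, a randomized method needs on average at most $48m/\eps+M$ evaluations, where $M$ depends only on $\eps$ and the modulus of uniform convexity. For a modulus of power type $q$ and all sufficiently large $m$, the optimal number of evaluations per mapping has order $\eps^{-q/(q+1)}$ in the worst case. No bound per mapping that is independent of the modulus holds for deterministic methods. For each $q>2$, we construct a nonseparable Banach space with a modulus of power type $q$ in which their optimal order per mapping, for large $m$, is exactly $\eps^{-q/2}$. The matching upper bound is a special case of a result for $UCW$-hyperbolic spaces.
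\end{abstract}

\section{Introduction}\label{intro}

Let $X$ be a $UCW$-hyperbolic space \cite{Leu07,Leu10}, for instance a CAT(0) space or a uniformly convex normed space, and let $T_1,\dots,T_m$ be nonexpansive self-mappings of a convex set $C\subseteq X$. Suppose that they have a common fixed point $p$ and that we are given $u\in C$ with $d(u,p)\le1$; any other bound reduces to this one by rescaling the metric. For $\eps\in(0,1]$, we call $x\in C$ an \emph{$\eps$-solution} if
\[
d(x,T_ix)\le\eps\quad\text{for all }i=1,\dots,m.
\]

For $m=2$, such points are produced by the alternating Halpern-Mann iteration of Dinis and Pinto \cite{DinPin}. Leu\c{s}tean and Pinto \cite{LeuPin} showed that, for suitable parameters, this iteration has a linear rate of asymptotic regularity in all $W$-hyperbolic spaces. Their rates of $T_1$- and $T_2$-asymptotic regularity, on the other hand, involve the modulus of uniform convexity. They have order $\eps^{-q}$ for a modulus of power type $q$, and so are quadratic in CAT(0) spaces. Further rates for Halpern-type iterations are given in \cite{CheLeu,PisPow}, and rates for finite families in $UCW$-hyperbolic spaces in \cite{KhaKoh}.

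For general $m$, one can repeatedly test all the mappings and make a Mann step with one that fails. For a modulus of power type $q$, this takes $O(m\eps^{-q})$ evaluations. One is thus led to ask
\begin{center}
\textit{how many evaluations per mapping are needed, and whether this number must depend on the modulus of uniform convexity.}
\end{center}
We show that, for large families, the answer depends on whether random choices are allowed. Below, $M$ stands for quantities that do not depend on $m$.

\begin{enumerate}
\item In every $UCW$-hyperbolic space there is a randomized method of cost at most $48m/\eps+M$. Thus the rate per mapping is linear, however poor the modulus is. For power type $q$, the cost is $O(m\eps^{-q/(q+1)})+M$, and this exponent is optimal (Theorems~\ref{thm-rand} and~\ref{thm-lower}).
\item For power type $q$, there is a deterministic method of cost $O(m\eps^{-qs/(q+s)})+M$, with a factor $\ln^2(2/\eps)$ in the first term if $s=2$ (Theorem~\ref{thm-det}). Here $s\ge2$ is a second geometric parameter, which is finite for every $UCW$-hyperbolic space. In a normed space it can be taken to be the conjugate of the Rademacher type.
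\item For every $q\ge2$, there is a Banach space with a modulus of power type $q$ and with $s=q$ in which every deterministic method has cost at least $\frac m{16}(16\eps)^{-q/2}$, for all $m\ge4$ and $\eps\le1/32$ (Theorem~\ref{thm-lower}).
\end{enumerate}
Hence the randomized exponent stays below $1$, whereas the deterministic one is unbounded. Already for $\eps=1/32$, deterministic methods admit no bound per mapping that is valid in all uniformly convex Banach spaces.

Our optimality statements concern the coefficient of $m$, and the lower bounds are proved in nonseparable spaces. The terms $M$ are large. For power type moduli, they are quasi-polynomial in $1/\eps$ in (i) and exponential in a power of $1/\eps$ in (ii). For such moduli we therefore also give a randomized bound with no additive term, which improves on $m\eps^{-q}$ by a positive power of $\min\{m,1/\eps\}$ (Theorem~\ref{thm-all}).

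The closest earlier results belong to convex optimization in Euclidean spaces. Carmon, Jambulapati, Jin, and Sidford \cite{CJJS} proved that the coefficient of $m$ in the randomized complexity of minimizing the maximum of $m$ convex Lipschitz functions is $\eps^{-2/3}$, up to logarithmic factors. Non-Euclidean versions of the acceleration scheme they use appear in \cite{ABJS,CGM}. Woodworth and Srebro \cite{WooSre} separated deterministic from randomized methods for finite sums. Variance-reduced Halpern iterations \cite{CAD} control the residual of an average of mappings, rather than that of each one.

Our methods use neither an objective function nor a linear structure. They combine Clarkson's sampling technique \cite{Cla,GarWel} with a version of Bruck's convex approximation property \cite{Bru}, which we derive from the linear rate in \cite{LeuPin}. The chains and adversaries in the lower bounds follow \cite{CJJS,WooSre}. The new element there is the norm, obtained by interpolating between $\ell_2$ and a space of bounded variation on a tree, in the spirit of Pisier and Xu \cite{PisXu}.

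We now make the notion of cost precise. A \emph{method} knows $X$, $C$, $u$, $m$, and $\eps$. It has access to the mappings only through \emph{evaluations}, in each of which it chooses $i$ and $x\in C$ and receives $T_ix$. All other operations are free. A method must return an $\eps$-solution, almost surely if it is randomized. Its \emph{cost} is the supremum, over all families as above, of the expected number of evaluations. The coordinates and norms of the vectors chosen by a randomized method are assumed to be measurable.

\section{Preliminaries}\label{pre}

\subsection{$UCW$-hyperbolic spaces}

A $W$-hyperbolic space \cite{Koh05} is a metric space $(X,d)$ with an operation, written $(1-\lambda)x+\lambda y$ for $x,y\in X$ and $\lambda\in[0,1]$, subject to
\[
\begin{array}{ll}
\text{(W1)} & d(z,(1-\lambda)x+\lambda y)\le(1-\lambda)d(z,x)+\lambda d(z,y),\\[1mm]
\text{(W2)} & d((1-\lambda)x+\lambda y,(1-\lambda')x+\lambda'y)=|\lambda-\lambda'|\,d(x,y),\\[1mm]
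\text{(W3)} & (1-\lambda)x+\lambda y=\lambda y+(1-\lambda)x,\\[1mm]
\text{(W4)} & d((1-\lambda)x+\lambda y,(1-\lambda)x'+\lambda y')\le(1-\lambda)d(x,x')+\lambda d(y,y').
\end{array}
\]
We write $x\oplus y$ for $\frac12x+\frac12y$. The space is $UCW$-hyperbolic if it has a modulus $\eta:(0,\infty)\times(0,2]\to(0,1]$, nonincreasing in the first argument, such that
\[
d(x,a),d(y,a)\le r\ \text{ and }\ d(x,y)\ge tr\quad\Longrightarrow\quad d(x\oplus y,a)\le(1-\eta(r,t))r.
\]
The modulus has \emph{power type} $q\ge2$ if $\eta(r,t)=ct^q$ for some $c>0$.

It is convenient to work with a function $\omega:(0,2]\to(0,1]$ such that
\begin{equation}\label{gain}
d(x,a),d(y,a)\le r\le8\ \text{ and }\ d(x,y)\ge t\quad\Longrightarrow\quad d(x\oplus y,a)\le r-\omega(t).
\end{equation}
The hypotheses force $r\ge t/2$, so we may take $\omega(t)=\frac t2\,\eta(8,\frac t8)$. For power type $q$, we apply the definition with $t/r$ in place of $t$ and take instead
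\[
\omega(t)=c_0t^q,\qquad c_0=8^{1-q}c\le1.
\]
We also put $g(\tau)=1/\omega(\tau)$ for $0<\tau<2$, and $g(2)=0$.

\subsection{Midpoint means}

For $w=2^h$, define the mean of $z_1,\dots,z_w\in X$ by $\mu(z_1)=z_1$ and
\[
\mu(z_1,\dots,z_w)=\mu(z_1,\dots,z_{w/2})\oplus\mu(z_{w/2+1},\dots,z_w).
\]
A \emph{block} of level $l$ is a set $I=\{k2^l+1,\dots,(k+1)2^l\}\subseteq\{1,\dots,w\}$, and $\mu_I(z)$ is the mean of $(z_t)_{t\in I}$. By (W4), for any partition of $\{1,\dots,w\}$ into blocks,
\begin{equation}\label{lip}
d(\mu(z),\mu(z'))\le\sum_I\frac{|I|}w\,d(\mu_I(z),\mu_I(z')).
\end{equation}

For $s\ge2$ and $D\ge1$, consider the following condition.
\begin{itemize}
\item[$(E_s)$] Let $Y_1,\dots,Y_w$, where $w=2^h$, be independent, finitely valued random points in a set of diameter at most $2$. Suppose that the range of each $Y_t$ has diameter at most $\tau$. If $Y'$ is an independent copy of $Y$, then
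\[
\E\,d(\mu(Y),\mu(Y'))\le D\tau w^{-1/s}.
\]
\end{itemize}
The proof of the next lemma is the usual tensorization argument for metric type; see \cite{Enf,BMW}.

\begin{lemma}\label{lem-type}
Condition $(E_s)$ holds in the following cases:
\begin{enumerate}
\item $X$ is a normed space of Rademacher type $s/(s-1)$ with constant $D$.
\item $X$ is a CAT(0) space, $s=2$, and $D=1$.
\item $X$ is any $UCW$-hyperbolic space, $D=1$, and $s=-2/\log_2(1-\gamma^2/4)$, where $\gamma=\min\{\eta(1,1),1/2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply the type inequality to the independent symmetric vectors $Y_t-Y_t'$.

For (ii) and (iii), take points $a,a',b,b'$ in a set of diameter at most $2$. Put $\alpha=d(a,a')/2$, $\beta=d(b,b')/2$, and
\[
P=a\oplus b,\quad Q=a'\oplus b,\quad P'=a'\oplus b',\quad Q'=a\oplus b'.
\]
By (W4), the sides of the quadrilateral $PQP'Q'$ are at most $\alpha,\beta,\alpha,\beta$. We claim that
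\begin{equation}\label{quad}
d(P,P')^2+d(Q,Q')^2\le4\kappa(\alpha^2+\beta^2),\qquad\kappa=2^{-2/s}.
\end{equation}
In a CAT(0) space, the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides \cite{BerNik}. This gives \eqref{quad} in case (ii).

In case (iii), $4\kappa=4-\gamma^2$. We may assume $\beta\le\alpha$. Both diagonals are at most $\alpha+\beta$. If $\beta\le(1-\gamma)\alpha$, then
\[
2(\alpha+\beta)^2=4(\alpha^2+\beta^2)-2(\alpha-\beta)^2\le(4-\gamma^2)(\alpha^2+\beta^2).
\]
Suppose that $\beta>(1-\gamma)\alpha$. Either $d(P,P')\le\alpha$, or $P\oplus P'$ lies within $(1-\gamma)\alpha$ of both $Q$ and $Q'$. So one diagonal is at most $2(1-\gamma)\alpha\le(1-\gamma/2)(\alpha+\beta)$. The left side of \eqref{quad} is then at most $(2-\gamma/2)(\alpha+\beta)^2\le(4-\gamma)(\alpha^2+\beta^2)$. This proves the claim.

Now let $a,b$ be the means of the two halves of $Y$, and $a',b'$ those of $Y'$. The two terms on the left of \eqref{quad} have the same expectation. Induction on $h$ gives $\E\,d(\mu(Y),\mu(Y'))^2\le\kappa^h\tau^2=\tau^2w^{-2/s}$.
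\end{proof}

\subsection{Quantitative lemmas}

In this subsection $X$ is $UCW$-hyperbolic. The set $B=\{x\in C:d(x,p)\le1\}$ is convex, contains $u$, and is invariant under every $T_i$.

The first lemma says that means of very good approximate fixed points are approximate fixed points. For Banach spaces this goes back to Bruck \cite{Bru}, and for two points in a $UCW$-hyperbolic space see \cite[Proposition~2.4]{Sip}. We insert a Halpern iteration after each midpoint, so that only a fixed factor of accuracy is lost per level.

\begin{lemma}\label{lem-mean}
Let $w=2^h\ge2$ and
\begin{equation}\label{def-e}
\delta=\frac{\eps}{6h},\qquad e=\delta\left(\frac{\omega(\delta)}{16}\right)^h.
\end{equation}
Let $T$ be one of the $T_i$, and let $z_1,\dots,z_w\in B$ satisfy $d(z_t,Tz_t)\le e$. Then $d(x,Tx)\le\eps$ for every $x\in C$ with $d(x,\mu(z))\le\eps/4$.
\end{lemma}
\begin{proof}
Define $H_k:B\to B$ by $H_0y=y$ and
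\[
H_ky=\left(1-\tfrac2{k+2}\right)TH_{k-1}y+\tfrac2{k+2}\,y.
\]
By induction, $H_k$ is nonexpansive and $d(y,H_ky)\le k\,d(y,Ty)$. The linear rate of \cite[Section~3.1.1]{LeuPin}, with the identity as second mapping and $y$ as starting point and anchor, states that $d(H_ky,H_{k+1}y)\le4/(k+3)$. Since $d(H_{k+1}y,TH_ky)\le4/(k+3)$ as well,
\begin{equation}\label{halp}
d(H_ky,TH_ky)\le\frac8{k+3}.
\end{equation}

Put $\theta=\omega(\delta)$ and $a_l=\delta(\theta/16)^{h-l}$. Suppose that $l<h$ and that $T$ moves $y,y'\in B$ by at most $a_l$. Let $v=y\oplus y'$ and $k=\lfloor8/a_{l+1}\rfloor$. Then $H_k$ moves $y$ and $y'$ by at most $\theta/2$. Hence $v$ and $H_kv$ are within $r=(d(y,y')+\theta)/2$ of both $y$ and $y'$. If $d(v,H_kv)\ge\delta$, then \eqref{gain} gives
\[
d(y,y')\le d(y,v\oplus H_kv)+d(v\oplus H_kv,y')\le2(r-\theta)<d(y,y'),
\]
which is impossible. So $d(v,H_kv)<\delta$. Moreover, $T$ moves $H_kv$ by at most $a_{l+1}$, by \eqref{halp}.

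By induction and (W4), for each block $I$ of level $l$ there is a point of $B$ within $l\delta$ of $\mu_I(z)$ that $T$ moves by at most $a_l$. Taking $l=h$, we get $d(x,Tx)\le\delta+2(h\delta+\eps/4)\le\eps$.
\end{proof}

Given a tolerance $e\in(0,1]$, put
\begin{equation}\label{def-J}
J=\lceil1/\omega(e)\rceil.
\end{equation}
An index $i$ is \emph{violated} at $z$ if $d(z,T_iz)>e$. For $z\in B$ and $I\subseteq\{1,\dots,m\}$, the point $\Desc(z,I)$ is computed by the following \emph{descent}: as long as some $i\in I$ is violated at $z$, take the least such $i$ and replace $z$ by $z\oplus T_iz$.

By \eqref{gain}, each such \emph{move} lowers the distance to $p$ by at least $\omega(e)$. Thus at most $J$ successive moves can be made from a point of $B$. A descent with $k$ moves uses at most $(k+1)|I|$ evaluations.

The following is a form of the sampling lemma of \cite{Cla,GarWel}.

\begin{lemma}\label{lem-sample}
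Fix $z\in B$ and $L\subseteq\{1,\dots,m\}$. Let $S$ contain each index independently with probability $1/J$. The expected number of indices violated at $\Desc(z,L\cup S)$ is at most $J^2$.
\end{lemma}
\begin{proof}
Let $A_i$ be the event that $i$ is violated at $\Desc(z,L\cup(S\setminus\{i\}))$. It is independent of the event $i\in S$. If both occur, then the descent for $L\cup S$ makes a move with $T_i$. Otherwise it would coincide with the descent without $i$, and would stop at a point where $i$ is violated. As there are at most $J$ moves, $\frac1J\sum_i\Prob(A_i)\le J$. Finally, if $i$ is violated at $\Desc(z,L\cup S)$, then $i\notin S$, and so $A_i$ occurs.
\end{proof}

\section{Main results}\label{main}

In Sections~\ref{sec-rand} and~\ref{sec-det}, $X$ is a $UCW$-hyperbolic space. For power type moduli, the constants implicit in $O(\cdot)$ depend only on $c$ and $q$ and, in Section~\ref{sec-det}, also on $s$ and $D$.

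\subsection{Randomized methods}\label{sec-rand}

We first produce points such that no mapping fails at more than one of them.

\begin{proposition}\label{prop-check}
Let $e\in(0,1]$, $\tau\in(0,2]$, let $w\ge2$ be even, and put $P=w+2g(\tau)$. With at most $3mP+2P^2J^3$ evaluations on average, one can find $z_1,\dots,z_w\in B$ such that
\begin{enumerate}
\item $d(z_{2k-1},z_{2k})\le\tau$ for $k=1,\dots,w/2$;
\item each index is violated at $z_t$ for at most one $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
We keep a base point $z$, initially $u$, and a list $L$, initially empty. To compute a \emph{checkpoint}, draw a fresh set $S$ as in Lemma~\ref{lem-sample} and put $y=\Desc(z,L\cup S)$. Then evaluate all $m$ mappings at $y$ and add the violated indices to $L$.

Compute checkpoints $y,y'$ two at a time, one after the other. If $d(y,y')\le\tau$, accept the pair. Otherwise reject it and replace $z$ by $y\oplus y'$. Stop when $w/2$ pairs have been accepted. Then (i) holds. So does (ii), because a listed index is not violated at any later checkpoint.

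Both $y$ and $y'$ are at least as close to $p$ as $z$. By \eqref{gain}, a rejection therefore lowers $d(z,p)$ by at least $\omega(\tau)$. If $\tau=2$, no rejection occurs. So there are at most $P$ checkpoints, and by Lemma~\ref{lem-sample} the expected final size of $L$ is at most $PJ^2$. A checkpoint uses at most $m+2J(|S|+|L|)$ evaluations, and $\E|S|=m/J$. The bound follows.
\end{proof}

\begin{theorem}\label{thm-rand}
\begin{enumerate}
\item In every $UCW$-hyperbolic space there is a randomized method of cost at most
\[
\frac{48m}{\eps}+M,
\]
where $M$ depends only on $\eta$ and $\eps$.
\item If $\eta$ has power type $q$, there is a randomized method of cost
\[
O\big(m\eps^{-q/(q+1)}\big)+\exp\big(O(\ln^2(2/\eps))\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tau\in[\eps,2]$, let $w=2^h$ be the least power of two with $w\ge4\tau/\eps$, and define $e$ by \eqref{def-e}. Apply Proposition~\ref{prop-check} and return $x=\mu(z_1,\dots,z_w)$.

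Fix $i$. If $i$ is violated at some $z_t$, replace this point by the other member of its pair. By \eqref{lip}, the mean changes by at most $\tau/w\le\eps/4$. Lemma~\ref{lem-mean} now gives $d(x,T_ix)\le\eps$.

The cost is at most $3mP+2P^2J^3$, with $P\le8\tau/\eps+2g(\tau)$. For (i), take $\tau=2$. For (ii), take $\tau=\eps^{1/(q+1)}$. Then $P=O(\eps^{-q/(q+1)})$, and \eqref{def-e} and \eqref{def-J} give
\begin{equation}\label{logJ}
\ln J=O\big(h\ln(2h/\eps)\big),
\end{equation}
where $h=O(\ln(2/\eps))$.
\end{proof}

\subsubsection{A bound for all values of $m$}

If the mean is replaced by a median, a much larger tolerance $e$ suffices. Running the resulting method in small balls then removes the additive term.

\begin{theorem}\label{thm-all}
If $\eta$ has power type $q$, then for all $m\ge1$ and $\eps\in(0,1]$ there is a randomized method of cost
\[
O\Big(m^{1-\frac1{4q(q+1)}}\,\eps^{-q}+m\,\eps^{-\frac{q^2}{q+1}}\Big).
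\]
\end{theorem}
\begin{proof}
Let $\lambda=\min\{1/\eps,m^{1/(4q^2)}\}$ and $\rho=\lambda\eps\le1$. The metric $d'=d/\rho$ has the same modulus as $d$, and so it satisfies \eqref{gain} with the same $\omega$. Put
\[
\theta=\omega(1/\lambda),\qquad e=\theta/4,\qquad\tau=\lambda^{-q/(q+1)},
\]
and let $w$ be the least even integer with $w\ge8\tau/\theta$. Then $P=O(\lambda^{q^2/(q+1)})$ and $J=O(\lambda^{q^2})$. Hence $P^2J^3=O(\lambda^{4q^2})=O(m)$.

An \emph{attempt} at $z_0\in B$ is a run of the procedure of Proposition~\ref{prop-check}, in the metric $d'$ and with initial base point $z_0$. We interrupt it as soon as one of the following occurs:
\begin{itemize}
\item[(a)] a move leads to a point $y$ with $d'(z_0,y)>1$;
\item[(b)] a descent has made $J+1$ moves;
\item[(c)] more than $g(\tau)$ pairs have been rejected.
\end{itemize}
No point produced is farther from $p$ than $z_0$. After an interruption, we have a point whose $d$-distance to $p$ is at most $d(z_0,p)-c_0\rho^q$. In case (a) it is $z_0\oplus y$. In case (b) it is the current point of the descent, as $J\omega(\rho e)\ge\rho^q$. In case (c) it is the base point, as $g(\tau)\omega(\rho\tau)=\rho^q$. We begin the next attempt at this point. Starting from $u$, there are thus $O(\rho^{-q})$ attempts.

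The proof of Lemma~\ref{lem-sample} still applies, with the bound $J(J+1)$, if violations are counted only after uninterrupted descents and $A_i$ includes the requirement that the descent without $i$ is uninterrupted. So each attempt uses $O(mP)$ evaluations on average. The total is
\[
O(\rho^{-q}mP)=O\big(m\eps^{-q}\lambda^{-q/(q+1)}\big),
\]
which gives the stated bound.

The last attempt yields $z_1,\dots,z_w$ with $d'(z_0,z_t)\le1$. Let $F(x)=\frac1w\sum_td'(x,z_t)$, and return any $x\in C$ with $F(x)\le\inf_CF+\theta/4$. Then $F(x)\le2$, so $d'(x,z_t)\le4$ for all $t$. Fix $i$ and put $a_t=d'(z_t,T_iz_t)$. We have $a_t\le e$ with at most one exception, for which $a_t\le e+2\tau\le3$. If $d'(x,T_ix)\ge1/\lambda$, then \eqref{gain}, with center $z_t$ and radius $d'(x,z_t)+a_t$, gives
\[
F(x\oplus T_ix)\le F(x)+e+\frac{2\tau}w-\theta\le F(x)-\frac\theta2.
\]
This contradicts the choice of $x$. Hence $d(x,T_ix)<\rho/\lambda=\eps$.
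\end{proof}

\subsection{Deterministic methods}\label{sec-det}

The deterministic method solves the problem separately for small groups of mappings. The groups are changed from one pass to the next in such a way that, by $(E_s)$, the discrepancies between their solutions cancel in the mean.

\begin{proposition}\label{prop-det}
Assume $(E_s)$. Let $\tau\in(0,2]$ and $w=2^h\ge2$, define $e$ and $J$ by \eqref{def-e} and \eqref{def-J}, and suppose that
\begin{equation}\label{cond}
24\tau\left(Dw^{-1/s}+\sqrt{\frac{\ln(2wJ)}w}\right)\le\eps.
\end{equation}
Then there is a deterministic method of cost at most $4(m+J^w)(w+g(\tau))$.
\end{proposition}
\begin{proof}
After adding fewer than $J^w$ identity mappings, we may assume that $J^w$ divides $m$. Give each index $i$ a label $\sigma^i\in\{1,\dots,J\}^w$, using all labels equally often. The groups $G_{t,j}=\{i:\sigma^i_t=j\}$ have $m/J$ elements each. Put
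\[
\Lambda=\ln(2wJ),\qquad r_l=\tau\big(D2^{-l/s}+\sqrt{\Lambda2^{-l}}\big)\quad(0\le l\le h).
\]

\emph{The method.} We keep a base point $z$, initially $u$, and a list $L$, initially empty. For $t=1,\dots,w$, a \emph{pass} computes
\[
y_{t,0}=z,\qquad y_{t,j}=\Desc(y_{t,j-1},L\cup G_{t,j})\quad(j=1,\dots,J).
\]
If two of $y_{t,1},\dots,y_{t,J}$ are more than $\tau$ apart, we replace $z$ by their midpoint and repeat the pass with the same $t$. As in Proposition~\ref{prop-check}, this happens at most $g(\tau)$ times in all.

Otherwise we accept the pass and treat each block $I$ whose last element is $t$, as follows. Let $l$ be its level and let $f_I(\sigma)=\mu\big((y_{k,\sigma_k})_{k\in I}\big)$. By $(E_s)$, we can choose a value $c_I$ of $f_I$ such that the average of $d(f_I(\sigma),c_I)$ over all labels $\sigma$ is at most $D\tau2^{-l/s}$. We add to $L$ every $i$ with
\[
d(f_I(\sigma^i),c_I)>r_l.
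\]
At the end we choose $i_0\notin L$ and return $x=f(\sigma^{i_0})$, where $f=f_{\{1,\dots,w\}}$.

\emph{The cost.} We use the bounded differences inequality \cite{McD}: if a function of $n$ independent variables changes by at most $b$ when one variable is changed, then it exceeds its mean by $v$ with probability at most $\exp(-2v^2/(nb^2))$. By \eqref{lip}, this applies to $\sigma\mapsto d(f_I(\sigma),c_I)$, for uniformly distributed $\sigma$, with $n=2^l$ and $b=\tau2^{-l}$. So each block adds at most $m\exp(-2\Lambda)\le m/(2wJ)$ indices to $L$. This is a count of labels, valid whatever the accepted points are.

There are $2w-1$ blocks, so $|L|<m/J$ throughout. In particular, $i_0$ exists. A pass consists of $J$ descents with at most $J$ moves altogether. It therefore uses at most $2J\cdot2m/J=4m$ evaluations, and there are at most $w+g(\tau)$ passes.

\emph{Correctness.} By Lemma~\ref{lem-mean}, it suffices to find for each $i$ a label $\sigma$ such that $i$ is violated at no $y_{t,\sigma_t}$ and $d(x,f(\sigma))\le\eps/4$. Note that $6r_h\le\eps/4$, by \eqref{cond}.

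If $i$ is never listed, take $\sigma=\sigma^i$. Then $d(x,f(\sigma))\le2r_h$.

Suppose that $i$ is first listed after pass $t$. Then it is violated at no $y_{k,j}$ with $k>t$ and $j\ge1$. So we may take $\sigma_k=\sigma^i_k$ for $k\le t$ and $\sigma_k=\sigma^{i_0}_k$ for $k>t$. The set $\{1,\dots,t-1\}$ is a disjoint union of blocks of distinct levels $l<h$. Neither $i$ nor $i_0$ was listed on account of such a block $I$, so $d(f_I(\sigma^i),f_I(\sigma^{i_0}))\le2r_l$. Since $s\ge2$, we have $r_l\le2^{(h-l)/2}r_h$. Now \eqref{lip} gives
\[
d(x,f(\sigma))\le\frac\tau w+\sum_{l<h}2^{l-h}\,2r_l\le r_h\Big(1+2\sum_{k\ge1}2^{-k/2}\Big)\le6r_h.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm-det}
Assume that $\eta$ has power type $q$ and that $(E_s)$ holds. Put $\beta=qs/(q+s)$. There is a deterministic method of cost
\[
O(m\eps^{-\beta})+M\quad\text{if }s>2,\qquad O\big(m\eps^{-\beta}\ln^2(2/\eps)\big)+M\quad\text{if }s=2,
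\]
where $M=\exp\big(O(\eps^{-\beta}\ln^4(2/\eps))\big)$.
\end{theorem}
\begin{proof}
Take $\tau=\eps^{s/(q+s)}$, so that $g(\tau)=O(\eps^{-\beta})$ and $(\tau/\eps)^s=\eps^{-\beta}$. For a constant $A\ge3$, let $w$ be the least power of two above $A\eps^{-\beta}$ if $s>2$, and above $A\eps^{-\beta}\ln^2(2/\eps)$ if $s=2$. By \eqref{logJ}, $\ln(2wJ)=O(\ln^2A\cdot\ln^2(2/\eps))$. In both cases, the ratio of the left side of \eqref{cond} to $\eps$ is therefore
\[
O\big(A^{-1/s}+A^{-1/2}\ln A\big),
\]
uniformly in $\eps$. Fix $A$ large enough and apply Proposition~\ref{prop-det}.
\end{proof}

By Lemma~\ref{lem-type}, the theorem applies, with some $\beta<q$, to every $UCW$-hyperbolic space with a modulus of power type $q$. For CAT(0) spaces, $\beta=1$.

\subsection{Lower bounds in uniformly convex Banach spaces}

\subsubsection{The spaces}

Let $\Gamma$ be the set of nonempty finite sequences of real numbers. With the empty sequence as root, it forms a tree in which every node has uncountably many children. For a finitely supported $x:\Gamma\to\mathbb R$, put $x(\emptyset)=0$ and
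\[
\partial x(v)=x(v)-\sum_{v'\text{ child of }v}x(v'),\qquad V(x)=\sum_{v\in\Gamma\cup\{\emptyset\}}|\partial x(v)|.
\]
Then $x(v)$ is the sum of $\partial x$ over the subtree rooted at $v$. In particular, $|x(v)|\le V(x)$. We write $|x|_2$ for the $\ell_2$ norm.

\begin{lemma}\label{lem-space}
Let $q\ge2$ and $q'=q/(q-1)$. There is a norm on the finitely supported functions on $\Gamma$ with the following properties.
\begin{enumerate}
\item $\|x\|\le V(x)^{1-2/q}|x|_2^{2/q}$.
\item If $N>0$ and $\xi$ is a linear functional with $|\xi|\le V$ and $|\xi|\le\sqrt N\,|\cdot|_2$, then $|\xi(x)|\le2N^{1/q}\|x\|$.
\item A linear operator that increases neither $V$ nor $|\cdot|_2$ does not increase $\|\cdot\|$.
\item The norm has Rademacher type $q'$ with constant $1$.
\item The norm is uniformly convex, with modulus $\eta(r,t)=(t/4)^q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $q=2$, take $|\cdot|_2$. For $q>2$, we use real interpolation. Let $\gamma=2-q'\in(0,1)$ and
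\[
K_\lambda(x)=\inf_{x=y+z}\big(\lambda V(y)+|z|_2^2\big),\qquad
\Phi(x)=\gamma(1-\gamma)\int_0^\infty K_\lambda(x)\,\frac{d\lambda}{\lambda^{1+\gamma}}.
\]
Note that $1-\gamma=q'/q$ and that, for $a,b>0$,
\begin{equation}\label{int}
\gamma(1-\gamma)\int_0^\infty\min\{a\lambda,b\}\,\frac{d\lambda}{\lambda^{1+\gamma}}=a^\gamma b^{1-\gamma}.
\end{equation}
Since $K_\lambda(x)\le\min\{\lambda V(x),|x|_2^2\}$, the function $\Phi$ is finite. It is convex and even. It is homogeneous of degree $q'$, because $K_\lambda(bx)=b^2K_{\lambda/b}(x)$. So $\|x\|=\Phi(x)^{1/q'}$ is a seminorm, and \eqref{int} gives (i).

For (ii), suppose that $|\xi(x)|=1$ and $x=y+z$. Then $V(y)\ge1/2$ or $|z|_2^2\ge1/(4N)$. Thus $K_\lambda(x)\ge\min\{\lambda/2,1/(4N)\}$, and \eqref{int} gives $\|x\|\ge\frac12N^{-1/q}$. Applied to the coordinate functionals, (ii) shows that $\|\cdot\|$ is a norm.

An operator as in (iii) does not increase any $K_\lambda$. For (iv), the triangle inequality for $V$ and the orthogonality of random signs give $\E K_\lambda(\sum_k\pm x_k)\le\sum_kK_\lambda(x_k)$. It remains to integrate.

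For (v), the triangle inequality for $V$ and the parallelogram law give, for every $b>0$,
\[
K_\lambda\Big(\frac{x+x'}2\Big)+K_{b\lambda}\Big(\frac{x-x'}2\Big)\le(1+b)\,\frac{K_\lambda(x)+K_\lambda(x')}2.
\]
Let $\|x\|,\|x'\|\le1$ and $\|x-x'\|\ge t$. Integration yields
\[
\Phi\Big(\frac{x+x'}2\Big)+b^\gamma(t/2)^{q'}\le1+b.
\]
For $b=2(t/4)^q$, the second term on the left equals $2b$. Therefore $\|(x+x')/2\|\le(1-b)^{1/q'}\le1-b/2$.
\end{proof}

Let $X_q$ be the completion of this normed space. By (ii), the coordinate functionals extend to $X_q$, and every vector has only countably many nonzero coordinates.

\subsubsection{The mappings}

Let $X$ be $X_q$ or $\ell_q(\Gamma)$, and take $C=X$ and $u=0$. Fix a path $v_0=\emptyset,v_1,\dots,v_n$, where $v_t$ is a child of $v_{t-1}$. Write $x_t=x(v_t)$ for $1\le t\le n$, and $x_0=x_{n+1}=0$. Let $\Pi$ be the operator that sets all coordinates outside the path to zero. For finitely supported $x$,
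\begin{equation}\label{var}
V(\Pi x)=\sum_{t=0}^n|x_t-x_{t+1}|\le V(x),
\end{equation}
because the differences $x_t-x_{t+1}$ are sums of $\partial x$ over disjoint sets of nodes.

On vectors supported on the path we define $n$ linear operators, called \emph{links}. Link $1$ replaces $x_1$ by $0$. For $t\ge2$, link $t$ replaces both $x_{t-1}$ and $x_t$ by their average. A link increases no $\ell_r$ norm. It does not increase $V$ either, since it replaces two neighboring terms of $x_0,\dots,x_{n+1}$ by a common value lying between them.

Let $p$ be equal to $a$ on $v_1,\dots,v_n$ and to zero elsewhere. We take $a=n^{-1/q}$ in $\ell_q(\Gamma)$ and $a=\frac12n^{-1/q}$ in $X_q$. Then $\|p\|\le1$, in the second case by Lemma~\ref{lem-space}(i).

Each index $i$ will \emph{own} a set $A_i$ of links, all of the same parity, so that they act on disjoint coordinates. Let $Q_i$ be their product, and define
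\[
T_ix=p+Q_i\Pi(x-p).
\]
These affine mappings fix $p$. They are nonexpansive in both spaces, by \eqref{var} and Lemma~\ref{lem-space}(iii). We shall use two further properties.

\begin{itemize}
\item[(P1)] Suppose that $x_t=\dots=x_n=0$ and $t\notin A_i$. Then $T_ix$ is determined by $x$, $a$, the nodes $v_1,\dots,v_{t-1}$, and $A_i\cap\{1,\dots,t-1\}$. Indeed, the links after $t$ average equal coordinates.
\item[(P2)] Put $\Delta_t=(x-p)_t-(x-p)_{t-1}$. Then
\[
(x-T_ix)_t-(x-T_ix)_{t-1}=\Delta_t\quad\text{for }t\in A_i.
\]
If $x_n=0$, then $\Delta_1+\dots+\Delta_n=-a$.
\end{itemize}

\begin{theorem}\label{thm-lower}
Let $q\ge2$, $m\ge4$, and $0<\eps\le1/32$.
\begin{enumerate}
\item In $X_q$, every deterministic method has cost at least $\frac m{16}(16\eps)^{-q/2}$.
\item In $\ell_q(\Gamma)$, every randomized method has cost at least $\frac m{24}\,\eps^{-q/(q+1)}$.
\end{enumerate}
Both bounds hold even if all the mappings are affine.
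\end{theorem}
\begin{proof}
(i) Let $n$ be the largest integer smaller than $(16\eps)^{-q/2}$, and let $k=\lfloor m/4\rfloor$. Then $n\ge\frac12(16\eps)^{-q/2}$ and $k\ge m/8$. We show that at least $kn$ evaluations are needed.

Reserve $2k$ indices for the odd links and $2k$ others for the even links. We construct the family while the method runs, in $n$ stages of $k$ evaluations each. At the start of stage $t$, the nodes $v_1,\dots,v_{t-1}$ and the owners of the links $1,\dots,t-1$ have been fixed. During the stage we answer as in (P1). At its end, we choose a child $v_t$ of $v_{t-1}$ at which all the vectors queried so far vanish. We give link $t$ to exactly $k$ indices that are reserved for its parity and were not queried in this stage. By (P1), all the answers agree with the final family.

Suppose that the method stops after fewer than $kn$ evaluations, with output $x$. Complete the remaining stages, choosing nodes at which $x$ also vanishes. Then $x_n=0$, and (P2) gives
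\[
\sum_i\sum_{t\in A_i}\Delta_t=-ka.
\]
At most $4k$ of the sets $A_i$ are nonempty, so $|\sum_{t\in A_i}\Delta_t|\ge a/4$ for some $i$. Consider $\xi(y)=\sum_{t\in A_i}(y_t-y_{t-1})$. By \eqref{var}, $|\xi|\le V$. Since the links in $A_i$ are disjoint, $|\xi|\le\sqrt n\,|\cdot|_2$. Lemma~\ref{lem-space}(ii) and (P2) yield
\[
\|x-T_ix\|\ge\frac{n^{-1/q}}2\,|\xi(x-T_ix)|\ge\frac{n^{-2/q}}{16}>\eps.
\]
So $x$ is not an $\eps$-solution.

(ii) Let $n$ be the largest integer smaller than $(2\eps)^{-q/(q+1)}$, and let $k=\lfloor m/2\rfloor$. Then $n\ge\frac14\eps^{-q/(q+1)}$ and $k\ge m/3$. Reserve $k$ indices for each parity. Give link $t$ a single owner $o_t$, chosen uniformly among the indices reserved for its parity. These choices are independent of each other and of the method. Stage $t$ now ends with the first evaluation of $T_{o_t}$ after stage $t-1$. The other evaluations in the stage are answered as in (P1).

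The number of coordinates of a vector $y$ that exceed $\delta$ in absolute value is bounded in terms of $\|y\|/\delta$. So, for a random vector $y$ and every $j\ge1$,
\[
\sum_{v\in\Gamma}\Prob\big(|y(v)|>1/j,\ \|y\|\le j\big)<\infty.
\]
Hence only countably many coordinates of $y$ are nonzero with positive probability.

The vectors queried up to the end of stage $t$, and the output if the method stops before that, do not depend on $v_t,\dots,v_n$. We can therefore fix a child $v_t$ of $v_{t-1}$ at which all of them vanish almost surely. The last evaluation of the stage is then answered by applying link $t$ as well. This defines the path inductively. Almost surely, all the answers agree with the resulting family.

If the method stops before the end of stage $n$, its output $x$ almost surely has $x_n=0$. Then $|\Delta_t|\ge a/n$ for some $t$, and (P2) gives
\[
\|x-T_{o_t}x\|\ge\frac a{2n}=\frac12\,n^{-1-1/q}>\eps.
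\]
So the method almost surely completes all $n$ stages. The answers received before the last one of stage $t$ do not depend on $o_t$. Hence the expected length of each stage is at least $k/2$. For some choice of the owners, the expected number of evaluations is therefore at least $kn/2$.
\end{proof}

\begin{corollary}\label{cor}
Let $q>2$ and $0<\eps\le1/32$. There is $m_0=m_0(q,\eps)$ such that the following hold for all $m\ge m_0$, with constants depending only on $q$.
\begin{enumerate}
\item The least cost of a randomized method in $\ell_q(\Gamma)$ is $\Theta(m\eps^{-q/(q+1)})$.
\item The least cost of a deterministic method in $X_q$ is $\Theta(m\eps^{-q/2})$, whereas that of a randomized method is $O(m\eps^{-q/(q+1)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Both spaces have a modulus of power type $q$. By Lemmas~\ref{lem-space}(iv) and~\ref{lem-type}(i), $X_q$ satisfies $(E_q)$. Apply Theorems~\ref{thm-rand}, \ref{thm-det}, and~\ref{thm-lower}.
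\end{proof}

\begin{remark}
The constants in Theorem~\ref{thm-lower} do not depend on $q$. Letting $q\to\infty$ in part (ii) shows that the coefficient $48/\eps$ in Theorem~\ref{thm-rand} is optimal, up to an absolute factor, among coefficients that are independent of the modulus. Part (i) with $\eps=1/32$ gives $2^{q/2-4}$ evaluations per mapping, so no such coefficient exists for deterministic methods.
\end{remark}

We have not determined whether the exponent $qs/(q+s)$ in Theorem~\ref{thm-det} is optimal when $s\ne q$, or whether the additive term in Theorem~\ref{thm-rand}(ii) can always be made polynomial in $1/\eps$.

\begin{thebibliography}{99}

\bibitem{ABJS} D.~Adil, B.~Bullins, A.~Jambulapati, and A.~Sidford. Convex optimization with $p$-norm oracles. Preprint, 2024.

\bibitem{BerNik} I.~D. Berg and I.~G. Nikolaev. Quasilinearization and curvature of Aleksandrov spaces. \emph{Geom. Dedicata}, 133:195--218, 2008.

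\bibitem{BMW} J.~Bourgain, V.~Milman, and H.~Wolfson. On type of metric spaces. \emph{Trans. Amer. Math. Soc.}, 294:295--317, 1986.

\bibitem{Bru} R.~E. Bruck. On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. \emph{Israel J. Math.}, 38:304--314, 1981.

\bibitem{CAD} X.~Cai, A.~Alacaoglu, and J.~Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. arXiv:2310.02987.

\bibitem{CJJS} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778.

\bibitem{CheLeu} H.~Cheval and L.~Leu\c{s}tean. Linear rates of asymptotic regularity for Halpern-type iterations. arXiv:2303.05406.

\bibitem{Cla} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42:488--499, 1995.

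\bibitem{CGM} J.~P. Contreras, C.~Guzm\'an, and D.~Mart\'inez-Rubio. Non-Euclidean high-order smooth convex optimization. Preprint, 2024.

\bibitem{DinPin} B.~Dinis and P.~Pinto. Strong convergence for the alternating Halpern-Mann iteration in CAT(0) spaces. arXiv:2112.14525.

\bibitem{Enf} P.~Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark. Mat.}, 8:103--105, 1969.

\bibitem{GarWel} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25:569--590, 2001.

\bibitem{KhaKoh} M.~A.~A. Khan and U.~Kohlenbach. Bounds on Kuhfittig's iteration schema in uniformly convex hyperbolic spaces. \emph{J. Math. Anal. Appl.}, 403:633--642, 2013.

\bibitem{Koh05} U.~Kohlenbach. Some logical metatheorems with applications in functional analysis. \emph{Trans. Amer. Math. Soc.}, 357:89--128, 2005.

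\bibitem{Leu07} L.~Leu\c{s}tean. A quadratic rate of asymptotic regularity for CAT(0)-spaces. \emph{J. Math. Anal. Appl.}, 325:386--399, 2007.

\bibitem{Leu10} L.~Leu\c{s}tean. Nonexpansive iterations in uniformly convex $W$-hyperbolic spaces. \emph{Contemp. Math.}, 513:193--210, 2010.

\bibitem{LeuPin} L.~Leu\c{s}tean and P.~Pinto. Rates of asymptotic regularity for the alternating Halpern-Mann iteration. arXiv:2206.02226.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{PisPow} N.~Pischke and T.~Powell. Asymptotic regularity of a generalised stochastic Halpern scheme. arXiv:2411.04845.

\bibitem{PisXu} G.~Pisier and Q.~Xu. Random series in the real interpolation spaces between the spaces $v_p$. In \emph{Lecture Notes in Math.} 1267, pages 185--209. Springer, 1987.

\bibitem{Sip} A.~Sipo\c{s}. On the uniform convexity of the squared distance. arXiv:2503.03442.

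\bibitem{WooSre} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems} 29, 2016.

\end{thebibliography}

\end{document}
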